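\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{clm}[lem]{Claim}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\CTW}{\mathrm{CTW}}
\newcommand{\KT}{\mathrm{KT}}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\Pw}{P_{\mathrm w}}
\newcommand{\Skip}{\mathrm{Skip}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\leaf}{\mathrm{leaf}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\cell}{\mathrm{cell}}

\title{Polylogarithmic random access within a factor $1+\eps$\\ of binary context-tree weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Context-tree weighting (CTW) predicts each symbol from statistics of the entire preceding text, and its output is decoded sequentially. We show that its compression can be matched on every input by an encoding that supports random access. For every fixed $\eps\in(0,1/2]$, any binary string $x$ of length $n$ can be stored in $(1+\eps)\CTW(x)+O_\eps(\log n)$ bits so that any symbol is recovered in worst-case time $(\log n)^{O(\eps^{-2}\log(1/\eps))}$. Here $\CTW(x)$ is the CTW code length with any bound on the context depth, or with no bound. We prove the analogous result for adaptive Krichevsky--Trofimov coding over any known finite-state machine with $w$-bit states and $\poly(w)$-time transitions, with $w+\log n$ in place of $\log n$. The encoder runs in expected polynomial time, but it is not online. It codes pieces of the input in a constant number of randomly chosen layers, and the decoder recomputes the statistics it needs by function inversion.
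\end{abstract}

\section{Introduction}

How much compression must be given up in order to read one symbol of a file without decompressing the rest? Dutta, Levi, Ron and Rubinfeld~\cite{DLRR} proposed to study this question competitively: fix a standard compressor, and ask for a scheme with random access that is almost as good on \emph{every} input. They gave such a scheme for LZ78. They also observed that storage schemes with empirical-entropy guarantees fail this test, because their additive redundancy dominates on highly compressible strings.

An LZ78 codeword is an explicit pointer, so the task there is to follow pointers quickly. Adaptive statistical compressors have no pointers. They feed an arithmetic coder~\cite{WNC} with a prediction computed from the earlier occurrences of the current context. To decode a symbol one must find those occurrences and decode them, and each of them depends on still earlier ones. The basic compressor of this kind keeps one Krichevsky--Trofimov (KT) estimator~\cite{KT} for each state of a finite-state machine. Context-tree weighting~\cite{WST,Wil} mixes these estimators over all variable-length context models.

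One could write the model down in advance and restart the arithmetic coder periodically, but this has two costs. When most contexts occur only a few times, their parameters are about as long as the data they help to compress. And restarting every $s$ symbols costs $\Omega(n/s)$ bits, whereas the CTW code length can be as small as $O(\log n)$. We show how to avoid both.

\subsection{Our Results}

All strings are binary and $\eps\in(0,1/2]$ is a constant. Our main result (Theorem~\ref{thm:ctw}) is a scheme that, for every string $x$ of length $n$ and every depth $D\le\infty$, outputs at most
\[
(1+\eps)\,\CTW_D(x)+O_\eps(\log n)
\]
bits and recovers any symbol in time $O_\eps((\log n)^{\gamma})$, where $\gamma=O(\eps^{-2}\log(1/\eps))$. The time does not depend on $D$. The length includes everything that the decoder reads, in particular the model. We know of no earlier scheme with polylogarithmic access time that is within even a constant factor of CTW on all inputs.

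We first prove a simpler result (Theorem~\ref{thm:fsm}) for KT coding over a finite-state machine known to the decoder. If states have $w\ge\log n$ bits and a transition takes time $t\ge w$, then the ratio is again $1+\eps$, the additive term is $O_\eps(w)$, and the access time is $O_\eps(t^\gamma)$. This covers adaptive order-$k$ arithmetic coding with the KT estimator, with $w=k+\lceil\log n\rceil$.

In both schemes the decoder is deterministic and never errs. Randomness affects only the running time of the encoder. Unlike the scheme of~\cite{DLRR}, ours need the whole input before they produce output. Their constants are also far too large for practical use.

\subsection{Techniques}

Frequent contexts can afford explicit parameters. For rare contexts we use \emph{exchangeability}: the probability that KT or CTW assigns to a collection of (context, symbol) pairs does not depend on their order. We cut the input into segments and distribute them at random among a constant number of layers of geometrically growing size. A segment is coded using only its own statistics and those of lower layers. A random shift of the layer boundaries shows that this loses a factor $1+\eps$ on any individual string.

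The statistics of the lower layers are not stored. Once those layers can be decoded, the map from a position to its context is an efficiently computable function, and the occurrences of a context are its preimages. A function-inversion table of negligible size finds them. The recursion has constant depth.

A segment may contain very long stretches of well-predicted symbols, which the decoder must skip. For a finite-state machine, sampled jump pointers suffice. A deep context tree is harder, because the context of the next symbol is not determined by the context of the current one. Moreover, CTW pays only one bit per internal node, so the tree cannot be stored with pointers. We skip using three heavy-path searches, on graphs that are only implicitly represented.

\subsection{Related Work}

The schemes of~\cite{SG,GN,FV} store a binary string in $nH_k+O(n(k+\log\log n)/\log n)$ bits, where $H_k$ is the order-$k$ empirical entropy. Their constant access time is much better than ours, but the bound is useful only for $k=o(\log n)$ and is never below $n/\log n$. Compression boosting~\cite{FGMS} optimizes over context trees using the Burrows--Wheeler transform. The usual way of accessing the text through that transform~\cite{FM} samples text positions, which costs $n/\poly(\log n)$ bits for polylogarithmic time.

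Very small redundancy is possible for memoryless models~\cite{Pat,DPT} and for walks on a known graph~\cite{VWY}. Multiplicative redundancy was recently studied for dynamic entropy-encoded arrays~\cite{BHKLZ}. Universal locally decodable codes~\cite{TBW,VT} approach the entropy rate of a stochastic source up to an additive loss per symbol. For grammar compression, see~\cite{BLRSSW,DK}.

Several of our tools are borrowed. Function inversion is due to Hellman~\cite{Hel} and to Fiat and Naor~\cite{FN}, and the tables in our proof are Oechslin's~\cite{Oec}. Its use for small indexes, including search in implicit sets, appears in~\cite{CK,ACDI}. Revealing random batches of coordinates is familiar from parallel sampling~\cite{AGR}. The states in Section~\ref{sec:ctw} are essentially the finite-state closure of a context tree~\cite{MSW}. The heavy-path searches are in the spirit of~\cite{BLRSSW}, and the recursion in Claim~\ref{clm:W} resembles the grammar of~\cite{BC}.

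\section{Preliminaries}

Logarithms are to base $2$, the input is $x=x_1\cdots x_n$ with $n\ge2$, and $\lambda$ is the empty string. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

\paragraph{The KT estimator.}
After seeing $a$ zeros and $b$ ones, the KT estimator gives a zero the probability $(a+\frac12)/(a+b+1)$. Hence a sequence with $a$ zeros and $b$ ones, in any order, has probability
\[
\Pe(a,b)=\frac{\Gamma(a+\frac12)\,\Gamma(b+\frac12)}{\pi\,k!},\qquad k=a+b.
\]
This is at most $1/2$ when $k\ge1$. With $H(a,b)=a\log(k/a)+b\log(k/b)$ we have
\begin{equation}\label{eq:kt}
\log(1/\Pe(a,b))\ \ge\ H(a,b)+\tfrac12\log(k+1).
\end{equation}
For $k\le1$ this is immediate. For $k\ge2$ it follows from $2/(\pi k)\le1/(k+1)$ and the Stirling bounds $\Gamma(a+\frac12)\le\sqrt{2\pi}(a/e)^a$ and $k!\ge\sqrt{2\pi k}(k/e)^k$.

\paragraph{Finite-state coding.}
A machine $\mathcal M$ has an initial state $q_1$ and a transition function, and on input $x$ it visits the states $q_{i+1}=\nxt(q_i,x_i)$. If it reads $a_q$ zeros and $b_q$ ones in state $q$, its adaptive code length is $\KT_{\mathcal M}(x)=\sum_q\log(1/\Pe(a_q,b_q))$.

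\paragraph{Context-tree weighting.}
The \emph{history} of position $i$ is the left-infinite string $\cdots000x_1\cdots x_{i-1}$. For a string $s$, consider the $n_s$ positions whose history ends with $s$. Say that $a_s$ of them hold a zero and $b_s$ a one, and write $\Pe(s)=\Pe(a_s,b_s)$. For a depth bound $D$, set
\[
\Pw(s)=\begin{cases}\Pe(s)&|s|=D,\\ \frac12\Pe(s)+\frac12\Pw(0s)\Pw(1s)&|s|<D,\end{cases}
\qquad\quad \CTW_D(x)=\log(1/\Pw(\lambda)).
\]
Histories that agree in their last $n$ symbols are equal, so $\Pw(s)=\Pe(s)$ whenever $|s|\ge n$. Thus all $D\ge n$ give the same code length, which we denote by $\CTW_\infty(x)$, and we may assume $D\le n$.

A \emph{context tree} is a finite nonempty suffix-closed set of strings, called nodes. Each node $v$ either has both children $0v,1v$ in the set and is \emph{internal}, or has neither and is a \emph{leaf}. The value $\Pw(s)$ is the expectation of $\prod_u\Pe(u)$, where $u$ ranges over the leaves of a random tree grown from $s$ by splitting each node of length less than $D$ with probability $1/2$. Since $\prod_u(n_u+1)\ge n_s+1$, we get
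\begin{equation}\label{eq:pw}
\log(1/\Pw(s))\ \ge\ \max\{1,\ \tfrac12\log(n_s+1)\}\qquad\text{if }n_s\ge1.
\end{equation}

\paragraph{Model of computation.}
The decoder is a word RAM with $\Theta(\log n)$-bit words and read access to the compressed string. It knows $n$, $\eps$, and $D$ or $\mathcal M$. We use three standard structures.
\begin{itemize}
\item A bit vector of length $N$ with $k$ ones can be stored in $\log\binom Nk+o(N)$ bits with constant-time rank and select~\cite{RRR}. In particular, an array of nonempty variable-length records can be stored in a constant times their total length.
\item An ordered tree with $N$ nodes, named in preorder, can be stored in $O(N)$ bits with constant-time parent, first-child, next-sibling and subtree-size queries~\cite{MR}.
\item A set of $N$ keys of $w$ bits has a minimal perfect hash function of $O(N+w)$ bits that is evaluated in time $\poly(w)$~\cite{HT}.
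\end{itemize}

\paragraph{Parameters.}
Let $\delta\le1/8$ be a sufficiently small constant multiple of $\eps$, and let
\[
K=2^{\lceil\delta^{-1}\log(1/\delta)\rceil}.
\]
A state or context is \emph{heavy} if it occurs at more than $K$ of the positions $1,\dots,n$, and \emph{light} otherwise. Note that $\log\log K/\log K=O(\delta)$. Hence a bit vector of length $O(L)$ with $O(L/\log K)$ ones takes $O(\delta L)+O_\delta(1)$ bits.

\section{A Scheme for Finite-State Models}\label{sec:fsm}

\subsection{Indexes of Sublinear Size}

Each of the next three lemmas concerns $N\le2^{O(w)}$ objects that are available through an oracle, where $w\ge\log n$. For any $\tau\ge1$, the lemma provides an index of at most $N/\tau$ \emph{bits}, which can be built in expected polynomial time. Queries are deterministic, and their \emph{cost} counts both time and oracle calls. The proofs are in Appendix~\ref{app}.

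\begin{lem}[Inversion]\label{lem:inv}
Let $f:[N]\to\{0,1\}^{O(w)}$ take no value more than $B$ times. There is an index that lists $f^{-1}(y)$, for any $y$, at cost $\poly(\tau,B,w)$.
\end{lem}

\begin{lem}[Sorting]\label{lem:sort}
Let each item of $[N]$ have a key from a totally ordered set, and a weight consisting of $O(1)$ integers of $O(w)$ bits. The oracle returns weights and compares keys. There is an index that returns, at cost $\poly(\tau,w)$, the item of a given rank, or the total weight of the items whose keys are smaller than a given key.
\end{lem}

\begin{lem}[Jumping]\label{lem:jump}
Let $V$ be a set of $N$ names of $O(w)$ bits, and let $g:V\to V\cup\{\bot\}$, with $g(\bot)=\bot$. Let each $v\in V$ have a label in a monoid, where products of at most $2n$ labels have $O(w)$ bits and are multiplied in time $\poly(w)$. There is an index that, given $v$ and $j\le2n$, returns $g^j(v)$ and the product of the labels of $v,g(v),\dots,g^{j-1}(v)$ at cost $\poly(\tau,w)$. If $g^j(v)=\bot$ it returns only $\bot$.
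\end{lem}

\subsection{Mixed Models}

Both of our schemes replace the given compressor by a model of the following kind.

\begin{defn}[Mixed model]
A \emph{mixed model} for $x$ is a machine with $w$-bit states, $w\ge\log n+K/\delta$. Each state $q$ has a \emph{default} bit $d(q)$ and is either \emph{static} or \emph{adaptive}. Position $i$ has the type of $q_i$.
\begin{enumerate}
\item A static state has a \emph{hazard} $\eta(q)\in[0,1]$, which is a multiple of $2^{-w}$. A static position $i$ has probability $e^{-\eta(q_i)}$ if $x_i=d(q_i)$. Otherwise it is an \emph{exception} and has probability $1-e^{-\eta(q_i)}$, which must be positive.
\item An adaptive state has a $w$-bit \emph{class}, and each class occurs at no more than $K$ positions. For an adaptive position $i$ and a set $A$ of other positions of its class, there is a distribution $p_i(\cdot\mid A)$ on $\{0,1\}$, determined by $q_i$ and the pairs $(q_j,x_j)$ for $j\in A$. Its values are at least $1/(2K)$, and it is uniform if $A=\emptyset$.
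\item For each class, the product $\prod_k p_{i_k}(x_{i_k}\mid\{i_1,\dots,i_{k-1}\})$ is the same for all orderings $i_1,i_2,\dots$ of its positions. We call it the probability of the class.
\end{enumerate}
The \emph{code length} of the model is $C_{\rm st}+C_{\rm ad}$, where the two terms sum $\log(1/\text{probability})$ over the static positions and over the classes, respectively.
\end{defn}

Every class that occurs contributes at least one bit, so there are at most $KC_{\rm ad}$ adaptive positions.

The operation $\Skip(q,j)$ follows $j$ default transitions from $q$. If the $j$ states that it leaves are all static, it returns the state reached and the sum of their hazards. Otherwise it returns $\bot$. An \emph{implementation} of the model with size $M$ and time $t\ge w$ is an $M$-bit structure that does each of the following in time $t$, given $q_i$ for some $i\le n$:
\begin{itemize}
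\item return the type and default bit of $q_i$, and its hazard or class;
\item return $q_{i+1}$, given also $x_i$;
\item return $\Skip(q_i,j)$, given also $j\le n$;
\item return $p_i(\cdot\mid A)$ as a pair of rationals, given also $(q_j,x_j)$ for $j\in A$.
\end{itemize}

Heavy contexts will be made static by means of the next claim.

\begin{clm}\label{clm:haz}
Consider $k>K$ positions holding $a$ zeros and $b$ ones, and let $E=\log(1/\Pe(a,b))$. There are a default bit and a hazard, described by a record of $O(\delta E)$ bits, under which these positions have total code length at most $(1+\delta)E$.
\end{clm}

\begin{proof}
Say $a\ge b$, and take the default $0$. If $b=0$, take hazard $0$. Otherwise the hazard $\eta^*=\ln(k/a)\in[1/k,\ln2]$ gives code length $H(a,b)\le E$. Round $\eta^*$ up to a multiple of the largest power of two not exceeding $\delta\eta^*$. Exceptions become no more expensive, and the code length of the other positions grows by a factor of at most $1+\delta$. In floating point, the record has $O(\log(1/\delta)+\log\log k)=O(\delta\log k)$ bits, which is $O(\delta E)$ by~\eqref{eq:kt}.
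\end{proof}

\subsection{Compression and Random Access Algorithms}

Fix a mixed model with code length $C=C_{\rm st}+C_{\rm ad}$, and an implementation with size $M$ and time $t$.

\paragraph{Segments.}
An \emph{event} is an adaptive position or an exception. Give each event weight $1$, and each other position $i$ weight $\eta(q_i)$. An exception contributes at least $\log(1/(1-e^{-1}))>1/2$ to $C_{\rm st}$, and a non-event contributes at least its weight. So the total weight is at most $KC_{\rm ad}+2C_{\rm st}\le KC$.

Cut $x$ from left to right into \emph{segments}, closing a segment as soon as its weight reaches $w^2$. A segment has at most $w^2$ events, and the number of segments is
\begin{equation}\label{eq:m}
m\le KC/w^2+1\le\delta C/w+1.
\end{equation}

\paragraph{Layers.}
Let $R$ be the least integer with $(1+\delta)^{1-R}\le\delta/K$, so that $R=O(\delta^{-2}\log(1/\delta))$. Each segment is assigned a layer in $\{0,\dots,R\}$. An adaptive position $i$ in layer $0$ is coded with probability $1/2$. In layer $r\ge1$ it is coded with $p_i(\cdot\mid A_i)$, where $A_i$ consists of the positions of its class that lie in layers below $r$ or earlier in its own segment. Let $C'$ be the resulting code length of the adaptive positions.

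\begin{clm}\label{clm:layers}
There is an assignment of layers with $C'\le(1+3\delta)C_{\rm ad}$.
\end{clm}

\begin{proof}
Give each segment $\sigma$ an independent uniform time $\theta_\sigma\in[0,1]$. For an adaptive position $i$ in $\sigma$, let $A_i(\theta)$ consist of the positions of its class that lie earlier in $\sigma$, or in another segment whose time is less than $\theta$. Define
\[
\Phi(\theta)=\sum_i\mathbb E\big[\log(1/p_i(x_i\mid A_i(\theta)))\big]\ \ge\ 0.
\]
Order the positions by the time of their segment, and from left to right within a segment. Then $A_i(\theta_\sigma)$ is the set of predecessors of $i$ in its class. By item 3 of the definition, $\sum_i\log(1/p_i(x_i\mid A_i(\theta_\sigma)))=C_{\rm ad}$ almost surely. For fixed $\theta$, the set $A_i(\theta)$ is independent of $\theta_\sigma$. Taking expectations therefore gives
\[
\int_0^1\Phi(\theta)\,d\theta=C_{\rm ad}.
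\]

Choose $U\in[0,1)$ uniformly and independently, and let $b_r=(1+\delta)^{r-R-U}$. Then $b_1\le\delta/K$ and $b_R\le1<b_{R+1}$. Put $\sigma$ in layer $0$ if $\theta_\sigma<b_1$, and in layer $r$ if $b_r\le\theta_\sigma<b_{r+1}$.

Layer $0$ contributes at most $(\delta/K)\cdot KC_{\rm ad}$ to $\mathbb E[C']$. Given $U$, a position $i$ is in layer $r\ge1$ with probability at most $\delta b_r$. This event is independent of $A_i(b_r)$, and when it occurs $A_i=A_i(b_r)$. So the expected contribution of layer $r$ is at most
\[
\int_0^1\delta\,b_r\,\Phi(b_r)\,dU=\frac{\delta}{\ln(1+\delta)}\int_{(1+\delta)^{r-R-1}}^{(1+\delta)^{r-R}}\Phi(\theta)\,d\theta .
\]
For $r=1,\dots,R$ these ranges lie in $[0,1]$ and do not overlap. As $\delta/\ln(1+\delta)\le1+\delta$, we obtain $\mathbb E[C']\le(1+2\delta)C_{\rm ad}$. By Markov's inequality, the claimed bound holds with probability $\Omega(\delta)$.
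\end{proof}

\paragraph{The compressed string.}
The encoder repeats this experiment until it succeeds, and then codes each segment arithmetically. Starting from $[0,1)$, every position splits the current interval in proportion to the probabilities of its two possible symbols, with the default symbol on the right. If the final interval has length $\rho$, the codeword is a dyadic point $\xi$ in its middle third, written in $\log(1/\rho)+O(1)$ bits. Each event has probability at least $2^{-w-1}$, and the non-events have total hazard at most $w^2+1$. Hence $\log(1/\rho)=O(w^3)$.

The output consists of the following parts, preceded by their addresses.
\begin{enumerate}
\item The implementation of the model, and the codewords.
\item An $O(w)$-bit header for each segment. It holds the first position of the segment, the state at that position, the layer, and the address of the codeword.
\item For $r=1,\dots,R$, an inversion index for the following function $f_r$ on $[m]\times[w^2]$. If segment $\sigma$ lies in a layer below $r$ and has a $k$-th adaptive position, then $f_r(\sigma,k)$ is the class of that position. Otherwise it is a dummy value unique to $(\sigma,k)$. We use Lemma~\ref{lem:inv} with $B=K$ and $\tau=Rw^2$, so these indexes take at most $m$ bits in total.
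\end{enumerate}

\paragraph{Decoding a segment.}
To \emph{decode} a segment is to list its events with their positions, states and symbols. Suppose that we have reached position $i$, and know $q_i$ and the current interval $[\alpha,\beta)$. For $j$ at most the number of remaining positions of the segment, consider the test
\[
\Skip(q_i,j)=(q,\Lambda)\neq\bot\quad\text{and}\quad\xi\ge\beta-(\beta-\alpha)e^{-\Lambda}.
\]
If the $j$ positions starting at $i$ contain no event, the threshold is the left end of an interval that contains the final interval, and the test succeeds. If the first event among them is adaptive, $\Skip$ returns $\bot$. If it is an exception, then either $\Skip$ returns $\bot$ or the final interval lies to the left of the threshold. So binary search on $j$ finds the next event and its state, or shows that there is none.

If that state is static, the symbol is the non-default one. If it is adaptive and the segment is in layer $r\ge1$, we invert $f_r$ at its class and decode the at most $K$ segments that are returned. Together with the events already found in the current segment, this determines the distribution that the encoder used. In layer $0$ that distribution is uniform. One more comparison with $\xi$ gives the symbol, and we continue from the next position.

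Every threshold is at distance at least $\rho/3$ from $\xi$. Thus $\poly(w)$ bits of precision make all comparisons correct.

\paragraph{Random access.}
Given $\ell$, we find its segment by binary search on the headers, and decode it. If $\ell$ is an event, we have $x_\ell$. Otherwise let $i$ be the position following the last event before $\ell$ in the segment, or the first position of the segment if there is no such event. Then $\Skip(q_i,\ell-i)$ returns $q_\ell$, and $x_\ell=d(q_\ell)$.

\begin{thm}\label{thm:mixed}
Suppose that $x$ has a mixed model with $w$-bit states and code length $C$, implemented with size $M$ and time $t$. Then $x$ can be stored in $M+(1+O(\delta))C+O_\delta(w)$ bits with access time $t^{O(R)}$.
\end{thm}

\begin{proof}
By Claim~\ref{clm:layers}, the codewords take $(1+3\delta)C+O(m)$ bits. By~\eqref{eq:m}, the headers and inversion indexes take $O(mw)=O(\delta C+w)$ bits.

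Let $t_r$ bound the time to decode a segment in layer at most $r$. One evaluation of $f_r$ reads a header and decodes at most one segment of a lower layer. Since $K$ and $R$ are at most $\poly(w)$, we have $t_0\le t^{O(1)}$ and $t_r\le t^{O(1)}t_{r-1}$. Hence $t_R\le t^{O(R)}$.
\end{proof}

\subsection{Adaptive Arithmetic Coding}

\begin{thm}\label{thm:fsm}
Fix $\eps\in(0,1/2]$. Let $\mathcal M$ be a machine known to the decoder, with states of $w\ge\log n$ bits and transitions computable in time $t\ge w$. Every $x\in\{0,1\}^n$ can be stored in $(1+\eps)\KT_{\mathcal M}(x)+O_\eps(w)$ bits with worst-case access time $O_\eps(t^\gamma)$, where $\gamma=O(\eps^{-2}\log(1/\eps))$. The encoding is computed offline in expected time $\poly(n,t)$.
\end{thm}

\begin{proof}
Let $L=\KT_{\mathcal M}(x)$, and pad the states by $O_\delta(1)$ bits. Make the heavy states static using Claim~\ref{clm:haz}. Make each light state a class of its own, with default $0$ and the KT predictions. This is a mixed model with code length at most $(1+\delta)L$.

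The set $V=\{q_1,\dots,q_{n+1}\}$ has at most $L+1$ elements. By~\eqref{eq:kt}, the number $N$ of heavy states is at most $2L/\log K$. If $N>0$, hash the states universally into a range of size $\Theta(N/\delta)=O(L)$, and mark the values of the heavy states in a bit vector. We can choose the hash function so that only $O(\delta|V|)$ light states of $V$ have marked values. A minimal perfect hash function on the states of $V$ with marked values indexes an array. An entry holds either the record of a heavy state or an $O(1)$-bit flag saying that the state is light. This gives the type and parameters of every state in $V$, using $O(\delta L)+O_\delta(w)$ bits.

Let $g(q)=\nxt(q,d(q))$ with label $\eta(q)$ for heavy $q$, and let $g(q)=\bot$ for light $q$. The default bit of a heavy state is actually read in that state, so $g$ maps $V$ into $V\cup\{\bot\}$. Lemma~\ref{lem:jump} with $\tau=1/\delta$ implements $\Skip$. Now apply Theorem~\ref{thm:mixed}.
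\end{proof}

\section{A Scheme for Context-Tree Weighting}\label{sec:ctw}

\paragraph{The high-level idea.}
We fix one tree for the heavy contexts and keep the CTW mixture below its light leaves. The tree is stored at almost exactly the price that CTW pays for it. We then implement $\Skip$ with $O(\delta)$ further bits per node, in time independent of the depth.

\subsection{From the Mixture to a Mixed Model}

Call a context tree \emph{admissible} if its internal nodes are heavy and shorter than $D$. For such a tree $T$, let $I(T)$ be the number of internal nodes and $J(T)$ the number of heavy leaves shorter than $D$. Define
\[
L(T)=I(T)+J(T)+\sum_{\text{heavy leaves }u}\log\frac1{\Pe(u)}+\sum_{\text{light leaves }u}\log\frac1{\Pw(u)}.
\]

\begin{clm}\label{clm:tree}
Some admissible tree has $L(T)\le\CTW_D(x)/(1-4\delta)$.
\end{clm}

\begin{proof}
Expanding the CTW recursion at heavy nodes only gives $\Pw(\lambda)=\sum_T2^{-L(T)}$. Also $\sum_T(1-\delta)^{I(T)}\delta^{J(T)}=1$, as one sees by splitting each eligible node with probability $1-\delta$. So some $T$ satisfies
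\[
L(T)\le\CTW_D(x)+I(T)\log\frac1{1-\delta}+J(T)\log\frac1\delta .
\]
We have $I(T)\le L(T)$, and $J(T)\le2L(T)/\log K$ by~\eqref{eq:kt}. Hence each of the last two terms is at most $2\delta L(T)$.
\end{proof}

Fix a tree $T$ that minimizes $L(T)$. It can be found by dynamic programming over the $O(n^2)$ contexts that occur. Write $L=L(T)$ and $I=I(T)$, and let $S=2I+1$ be the number of nodes.

\paragraph{States.}
A \emph{factor} is a substring of a node of $T$. Since $T$ is suffix-closed, every factor is a prefix of a node. It is named in $O(\log n)$ bits by its length and the lexicographically first such node. For a left-infinite string $h$, let $y(h)$ be its longest suffix that is a factor. The \emph{state} of $h$ consists of $y(h)$ and the $\Delta$ symbols preceding it, where $\Delta=O_\delta(1)$ satisfies $K2^{-\Delta}\le\delta(2K)^{-K}$.

A prefix of a factor is a factor. Therefore, for every finite string $z$,
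\begin{equation}\label{eq:state}
y(hz)\text{ is a suffix of }y(h)z .
\end{equation}
So the state of $hz$ is determined by $z$ and the state of $h$, and we have a machine with $O_\delta(\log n)$-bit states.

\paragraph{Probabilities.}
Exactly one leaf $u$ of $T$ is a suffix of $h$, and it is a suffix of $y(h)$. If $u$ is heavy, the state is static, with the default $d(u)$ and hazard $\eta(u)$ that Claim~\ref{clm:haz} gives for the positions of $u$. If $u$ is light, the state is adaptive with class $u$, and we set $d(u)=0$ and $\eta(u)=0$.

For a light leaf $u$, let $Q_u$ be the value of the CTW recursion at $u$ with depth bound $\min\{D,|u|+\Delta\}$. We view it as a function of a multiset of (state, symbol) pairs. This makes sense because a state of class $u$ contains the last $|u|+\Delta$ symbols of the history. Identifying $A$ with its pairs, put
\[
p_i(a\mid A)=Q_u(A\cup\{(q_i,a)\})/Q_u(A).
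\]
This is a weighted average of KT predictions based on fewer than $K$ symbols, so it is at least $1/(2K)$, and it is uniform for $A=\emptyset$. In any order, the product over the class telescopes to $Q_u$ of the whole class. We have thus defined a mixed model.

\begin{clm}\label{clm:cost}
The code length of this model is at most $(1+2\delta)(L-I)$.
\end{clm}

\begin{proof}
Heavy leaves are covered by Claim~\ref{clm:haz}. Let $u$ be a light leaf with $n_u\ge1$, and let $Q\ge(2K)^{-K}$ be the probability of its class. Couple the random trees that define $\Pw(u)$ and $Q$ by truncation. The two products can differ only if the tree contains a node $s$ of length $|u|+\Delta$ with $n_s>0$. There are at most $K$ such nodes, and each is present with probability at most $2^{-\Delta}$. Hence $\Pw(u)\le Q+K2^{-\Delta}\le(1+\delta)Q$. By~\eqref{eq:pw}, this gives $\log(1/Q)\le(1+2\delta)\log(1/\Pw(u))$.
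\end{proof}

From now on, an operation is \emph{fast} if it takes time $O_\delta((\log n)^{O(1)})$, with an absolute exponent.

\begin{clm}\label{clm:store}
The tree $T$ can be stored in $I+O(\delta L)+O_\delta(\log n)$ bits, with its nodes numbered $1,\dots,S$, so that the following are fast: finding the parent, children, first symbol and subtree size of a node, and finding the type, default and hazard of a leaf.
\end{clm}

\begin{proof}
Suppose that $I>0$, and that $B$ internal nodes have no internal child. Each of these has a leaf child $u$ with $n_u>K/2$. By~\eqref{eq:kt} and~\eqref{eq:pw}, $B=O(L/\log K)$.

List the internal nodes in preorder, and store their first symbols in $I$ bits. Cut the list after each node that does not have exactly one internal child. This yields $2B-1$ runs, each a downward path. Store the cuts in a sparse bit vector, and store the tree obtained by contracting the runs in $O(B)$ bits. Within a run, parent and child are neighbours in the list. Between runs, and for subtree sizes, we use the contracted tree together with rank and select. A non-root node of $T$ is numbered by its first symbol and the preorder number of its parent.

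A second sparse bit vector marks the $O(L/\log K)$ heavy leaves. It indexes the array of their records, whose total length is $O(\delta L)$. If $I=0$, this last part is all that is needed.
\end{proof}

\subsection{Skipping in a Tree of Unbounded Depth}

It remains to implement transitions and $\Skip$. Both are immediate if $T$ is a single leaf, so assume that the root is internal. We build a constant number of indexes, each on $O(S)$ objects and with $\tau=1/\delta$. The oracle of each index uses only Claim~\ref{clm:store} and earlier indexes. Consequently all their queries are fast, and their total size is $O(\delta S)+O_\delta(\log n)$.

\paragraph{Default extensions and weights.}
Write $y^-$ for $y$ without its first symbol. Every suffix of an internal node is internal. A finite string $y$ that is not an internal node, which we call \emph{non-internal}, has exactly one suffix that is a leaf, denoted $\leaf(y)$.

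The \emph{default extension} of a non-internal string $y$ is obtained by repeatedly appending the default bit of the leaf of the current string, until the current string is an internal node. If this happens, we call that node $F(y)$. If it never happens, $y$ is \emph{closed}. By~\eqref{eq:state}, each $y(h)$ is closed, and its default extension spells the default transitions from the state of $h$.

A \emph{pattern} is a string $ua$, where $u$ is a leaf and $a$ is a bit. Its weight is the vector
\[
\omega(ua)=\big(\eta(u),\ \mathbf 1[u\text{ is light}],\ \mathbf 1[a\ne d(u)]\big).
\]
Let $\pre(y)$ be the total weight of the patterns that are prefixes of $y$. Let $W(y)$ be the total weight of all occurrences of patterns in $y$. Then $W(y)=\pre(y)+W(y^-)$ for $y\neq\lambda$, and
\begin{equation}\label{eq:W}
W(ya)-W(y)=\omega(\leaf(y)a)\qquad\text{if $y$ is non-internal.}
\end{equation}
Finally, let $\occ(y)$ be the total number of occurrences of $y$ in the nodes of $T$. An occurrence in a node corresponds to a suffix of that node that begins with $y$. So $\occ(y)$ is the sum of the subtree sizes of the nodes that have prefix $y$.

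\paragraph{Searching the nodes.}
We use Karp--Rabin fingerprints~\cite{KR}, $\varphi(z)=\sum_iz_iX^{|z|-i}\bmod p$. A string is \emph{accessible} if we know its length and can compute the fingerprint of any prefix fast. Substrings of accessible strings are accessible, and so is the concatenation of a constant number of them. We can read their symbols, and compare them lexicographically by binary search. For now assume that no comparison is spoiled by a collision. We choose $p$ and $X$ at the end.

The path from a node to the root reads the symbols of the node from left to right. So Lemma~\ref{lem:jump}, applied to the parent function with (length, fingerprint) labels, makes all nodes accessible, and hence all factors.

Order strings over $\{0,1,2\}$ lexicographically, with a string preceding its extensions. For binary strings, $z$ is a prefix of $y$ if and only if $z\le y<z2$. Thus the nodes with a given prefix form an interval. Also, a sum over those members $z$ of a set that are prefixes of $y$ is a sum over the keys up to $y$, if we give the keys $z$ and $z2$ opposite weights. Applying Lemma~\ref{lem:sort} to the nodes and the patterns, with binary search where necessary, makes the following fast for any accessible $y$:
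\begin{itemize}
\item deciding whether $y$ is a factor or a node, and naming it;
\item counting the internal nodes with prefix $y$, and finding their median;
\item computing $\occ(y)$, $\pre(y)$, and the number of internal prefixes of $y$.
\end{itemize}
Binary search on lengths then finds the internal prefix of $y$ that is closest to a given length, from above or from below. It also finds the longest suffix of $y$ that is a factor, and the longest that is a node, which is $\leaf(y)$ for non-internal $y$. By~\eqref{eq:state}, we can therefore compute the state of $hz$ fast from the state of $h$, for any accessible $z$. In particular, transitions are fast.

\begin{clm}\label{clm:W}
With one more index, $W(y)$ can be computed fast for every factor $y$.
\end{clm}

\begin{proof}
For an internal node $v$, let $\cell(v)$ be the set of prefixes of $v$ that are longer than every internal proper prefix of $v$. In particular, $\cell(\lambda)=\{\lambda\}$. The prefixes of an internal node are partitioned into the cells of its internal prefixes.

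Let $v\ne\lambda$ be internal, with first symbol $a$ and longest internal proper prefix $\pi$. The map $y\mapsto y^-$ sends $\cell(v)$ onto the prefixes of $v^-$ of length at least $|\pi|$. This image is a union of cells, because $v^-$ is internal, and either $\pi=\lambda$ or $\pi^-$ is internal. We claim that if $y\in\cell(v)$, and $\cell(v')$ is the cell of this union that contains $y^-$, then
\begin{equation}\label{eq:cell}
W(y)=\pre(av')+W(y^-).
\end{equation}
Indeed, a pattern that is a prefix of $av'$ has the form $azb$, where $z$ is an internal proper prefix of $v'$. Since $y^-$ is a prefix of $v'$ longer than $z$, the pattern is also a prefix of $y$. Conversely, $y$ is a prefix of $av'$. So $\pre(y)=\pre(av')$.

Let $g(v)$ be the node $v'$ whose cell contains the middle element of the image, and give $v$ the label $\pre(av')$. Every other cell in the image has at most $|\cell(v)|/2$ elements. Put $g(\lambda)=\bot$, and build the index of Lemma~\ref{lem:jump}.

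Given $y\in\cell(v)$, find the largest $j$ such that $g^j(v)\ne\bot$ and deleting the first $j$ symbols of $y$ leaves a member of $\cell(g^j(v))$. Membership depends only on lengths, and each cell on the path lies in the image of the previous one. So the condition is monotone in $j$, and binary search applies. By~\eqref{eq:cell}, the sum of the $j$ labels accounts for the deleted symbols. If the remaining string is nonempty, apply~\eqref{eq:cell} once directly. By the maximality of $j$, this leads to a cell of at most half the size. After $O(\log n)$ such rounds the string is empty.

Finally, if $y$ is any nonempty factor, then $y^-$ is a prefix of an internal node and so lies in a cell that we can find. We return $\pre(y)+W(y^-)$.
\end{proof}

\begin{clm}\label{clm:F}
For a leaf $u$, we can decide fast whether $u$ is closed, and compute $F(u)$ if it is not.
\end{clm}

\begin{proof}
Maintain a prefix $y$ of the default extension of $u$, initially $y=u$. The \emph{candidates} are the internal nodes with prefix $y$. If there are none, $u$ is closed. Otherwise let $z$ be the median candidate, and let $v$ be the shortest internal prefix of $z$ with $|v|\ge|y|$.

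The prefixes of $v$ with lengths $|y|,\dots,|v|-1$ are non-internal. By~\eqref{eq:W}, the third coordinate of $W(v)-W(y)$ counts the non-default symbols of $v$ after $y$. If it is zero, then $F(u)=v$. Otherwise find the first such symbol by binary search, using Claim~\ref{clm:W}. Replace $y$ by the prefix of $v$ ending at that symbol, with the symbol flipped. The new candidates form a subinterval of the old ones that excludes $z$, so their number is at least halved. There are $O(\log S)$ rounds.
\end{proof}

Future contexts may reach further into the past than the current one. The next claim finds a leaf beyond whose start they never reach.

\begin{clm}\label{clm:climb}
Let $y$ be accessible and closed, with default extension $yd_1d_2\cdots$. With one more index, which does not depend on $y$, we can find fast a closed leaf of the form $u=sd_1\cdots d_j$, together with $j$. Here $s$ is a suffix of $y$, and $sd_1\cdots d_k$ is non-internal for all $0\le k\le j$.
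\end{clm}

\begin{proof}
We first describe a slow process. It maintains a node $v=sd_1\cdots d_j$, where $s$ is a suffix of $y$ and $sd_1\cdots d_k$ is non-internal for $0\le k<j$. It starts with $v=\lambda$.
\begin{itemize}
\item If $v$ is internal, then $s\ne y$, because $y$ is closed. Prepend the symbol of $y$ that precedes $s$. This moves to a child of $v$, and non-internal strings remain non-internal.
\item If $v$ is a leaf that is not closed, replace it by $F(v)$. A non-internal suffix of a string has the same leaf as the string, so the appended symbols are $d_{j+1},d_{j+2},\dots$.
\item If $v$ is a closed leaf, stop.
\end{itemize}
Every step lengthens $v$, so the process stops within $n$ steps at a leaf of the required form.

To speed it up, define $g(v)$ as follows. For internal $v$, it is the child with the larger value of $\occ$, with ties going to $0v$. For a leaf, it is $F(v)$, or $\bot$ if the leaf is closed. The label of $v$ is the number of symbols that this step appends on the right. Build the index of Lemma~\ref{lem:jump}.

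The next $k$ steps of the process agree with $g$ if and only if $g^k(v)\neq\bot$ and all symbols prepended by these $k$ steps of $g$ match $y$. To test the latter, delete from $g^k(v)$ its last $j+j'$ symbols, where $j'$ is the sum of the $k$ labels, and check that the rest is a suffix of $y$. Binary search finds the largest such $k$.

At that point the process either stops, or moves from an internal node to the child that $g$ did not choose. Since $\occ(0z)+\occ(1z)\le\occ(z)$ for all $z$, this move at least halves $\occ$. No step increases $\occ$, as each node contains the previous one as a substring. For every node, $1\le\occ\le S^2$. So there are $O(\log S)$ rounds.
\end{proof}

\begin{clm}\label{clm:skip}
With one more index, $\Skip$ is fast.
\end{clm}

\begin{proof}
Give each symbol $a$ appended in a default extension the weight $\omega(ua)$, where $u$ is the leaf that produced it. In Claim~\ref{clm:climb}, the symbols $d_1\cdots d_k$ for $k\le j$ form a factor. By~\eqref{eq:W} their total weight is $W(sd_1\cdots d_k)-W(s)$, which we can compute by Claim~\ref{clm:W}. The later symbols $d_{j+1}d_{j+2}\cdots$ are those of the default extension of the closed leaf that was found.

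For a closed leaf $u$, the string $u\,d(u)$ is closed too. Apply Claim~\ref{clm:climb} to it, obtaining a closed leaf $g(u)$ and a number $j$. The \emph{piece} of $u$ is the bit $d(u)$ followed by the last $j$ symbols of $g(u)$. We can compute the length, fingerprint and total weight of any prefix of a piece fast. Label $u$ by these three values for its whole piece, and build the index of Lemma~\ref{lem:jump} on the closed leaves.

Now take a state with factor $y$. Claim~\ref{clm:climb} gives the first few default symbols after $y$, and a closed leaf $u$. The remaining default symbols are the pieces of $u,g(u),g^2(u),\dots$, all of which are nonempty. For any $k\le n$, binary search on the number of whole pieces gives the fingerprint and the total weight of the first $k$ default symbols. In particular, these symbols form an accessible string, so we can compute the state they lead to. If the second coordinate of their weight is positive, $\Skip$ returns $\bot$. Otherwise it returns that state and the first coordinate.
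\end{proof}

\paragraph{Choosing the fingerprint.}
Run the procedures above with exact comparisons, on all nodes and on all operations that an implementation must support. They compare $\poly(n)$ pairs of strings, each of length $O(n+\Delta)$. For a large enough prime $p=\poly(n)$ and a random $X$, with probability at least $1/2$ no two distinct prefixes of equal length in such a pair collide. The encoder checks this and stores $p$ and $X$ in $O_\delta(\log n)$ bits.

\subsection{The Main Theorem}

\begin{thm}\label{thm:ctw}
Fix $\eps\in(0,1/2]$. For every depth $D\in\{0,1,\dots,\infty\}$, every $x\in\{0,1\}^n$ can be stored in
\[
(1+\eps)\,\CTW_D(x)+O_\eps(\log n)
\]
bits so that a deterministic algorithm recovers any symbol in worst-case time $O_\eps((\log n)^\gamma)$, where $\gamma=O(\eps^{-2}\log(1/\eps))$. The encoding is computed offline in expected time $\poly(n)$. None of the implied constants depends on $D$.
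\end{thm}

\begin{proof}
Claims~\ref{clm:store}--\ref{clm:skip} and the search operations implement the mixed model with size $I+O(\delta L)+O_\delta(\log n)$, since $S\le2L+1$. All operations are fast. This includes $p_i(\cdot\mid A)$, which requires a CTW recursion of depth at most $\Delta$ on at most $K$ pairs. By Claim~\ref{clm:cost} and Theorem~\ref{thm:mixed}, the output has length at most
\[
I+O(\delta L)+(1+O(\delta))(L-I)+O_\delta(\log n)=(1+O(\delta))L+O_\delta(\log n),
\]
and the access time is $O_\delta((\log n)^{O(R)})$. Claim~\ref{clm:tree} and the choice of $\delta$ give the stated bounds. Each random choice of the encoder succeeds with probability $\Omega(\delta)$ and can be checked in polynomial time.
\end{proof}

For a context tree with $\ell$ leaves $u$, the redundancy bound of~\cite{WST} gives $\CTW_\infty(x)\le\sum_uH(a_u,b_u)+\ell(\frac12\log n+3)$. So a single encoding meets the entropy bounds of all context trees at once.

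\begin{cor}
For $D=\infty$, the encoding of Theorem~\ref{thm:ctw} has at most $(1+\eps)\sum_uH(a_u,b_u)+O_\eps(\ell\log n)$ bits for every context tree with $\ell$ leaves $u$. In particular, it has at most $(1+\eps)nH_k(x)+O_\eps(2^k\log n)$ bits for every $k$, where $H_k$ is taken with zero-padded histories.
\end{cor}

We do not know whether the exponent $\gamma$ can be made independent of $\eps$, or whether the same guarantee can be achieved online.

\appendix
\section{Proofs of the Index Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Pad $N$ to a power of two, giving the new points fresh values. Let $k$ be a sufficiently large constant times $\tau Bw^3$. If $N\le k^3$, store nothing and answer by scanning the domain. Otherwise let $m=\lfloor N/(4Bk)\rfloor$ and $\mu=mk/N$, so that $1/(8B)\le\mu\le1/(4B)$.

A \emph{table} uses independent random affine maps $h_1,\dots,h_k$ over $\mathbb F_2$ with range $[N]$. Each is pairwise independent and takes $O(w^2)$ bits. For $c\in[m]$, chain $c$ consists of the points $v_{c,1}=h_1(c)$ and $v_{c,j+1}=h_{j+1}(f(v_{c,j}))$ for $j<k$. Its \emph{end} is $f(v_{c,k})$. Keep the chains whose end is shared with no other chain, and store their pairs (end, $c$) in sorted order.

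To answer a query $y$, do the following for each column $j$. Compute the end that a chain would have if its $j$-th point had value $y$, and look it up. If a chain is found, replay it and report its points with value $y$. This finds every preimage of $y$ that lies on a kept chain.

Fix $v\in[N]$, and let $E_{c,j}$ be the event that $v_{c,j}=v$ and chain $c$ is kept. Conditioned on all points of chain $c$, the maps remain independent, and each is uniform at any input other than the one that chain $c$ gives it. So another chain first takes the same $f$-value as chain $c$ in a given column with probability at most $B/N$. Hence $\Pr[E_{c,j}]\ge(1-\mu B)/N\ge3/(4N)$.

Two such events in the same column are disjoint, since chains that meet are discarded. Two in different columns have joint probability at most $1/N^2$. By inclusion--exclusion, $v$ lies on a kept chain with probability at least $3\mu/4-\mu^2/2\ge1/(16B)$. Thus $O(Bw)$ independent tables cover all points with probability at least $1/2$, which the encoder can check. Their total size is $O(Bw(mw+kw^2))=O(NBw^3/k)$ bits, which is within the required bound by the choice of $k$.
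\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
Sort the items, breaking ties by index, and cut the list into blocks of $k=\Theta(\tau w)$ items. For each block but the first, store its first item and the total weight preceding it. This takes $O(Nw/k)\le N/(2\tau)$ bits. The block number of an item is found by binary search on the stored items. This function takes each value at most $k$ times, so Lemma~\ref{lem:inv} lists any block using another $N/(2\tau)$ bits. Either query is answered by locating one block, listing it, and sorting it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
Let $k$ be a sufficiently large constant times $\tau w^3$. There are at most $N$ walks $v,g(v),\dots,g^{k-1}(v)$ that consist of $k$ distinct elements of $V$. Greedily mark $O(Nw/k)$ elements so that every such walk contains a marked element. Store the marked elements in sorted order, each with the answers for all powers of two $j\le2n$. This takes $O(Nw^3/k)\le N/\tau$ bits.

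A query takes single steps until it finishes, reaches $\bot$, reaches a marked element, or repeats an element. One of these happens within $k$ steps. After a repetition the walk is on a known cycle, and we finish by repeated squaring. At a marked element we take the longest stored jump that does not overshoot, and start again. Each jump at least halves the number of remaining steps, so there are $O(\log n)$ rounds.
\end{proof}

\end{document}
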